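# A NEAREST-POINT PROOF OF CONVERGENCE OF THE PRECONDITIONED ONE-STEP METHOD FOR FINITE-DIMENSIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** — Laitinen, Lapin and Lapin proved that a preconditioned one-step method converges for a solvable inclusion $P(u)+Q(u)\ni0$ in $\mathbb R^n$. Here $Q$ is maximal monotone, $P=C^T\circ A\circ C$ with $A$ co-coercive with constant $p_0$, and the symmetric preconditioner $B$ and the step $\tau>0$ satisfy $B>\frac{\tau}{2p_0}C^TC$. We give a short proof under the same assumptions. It identifies the limit directly, as the point of the closure of the set of iterates that is nearest to a solution. The underlying inequality also gives their rate of convergence for uniformly monotone $P$. Their results for discrete optimal control problems with diagonal mass matrices and pointwise bounds are recovered by a change of variables.

**2000 Mathematics Subject Classification:** 65K15, 47H05, 49M29.

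**Keywords:** inclusion, co-coercive operator, forward-backward splitting, Uzawa method, state-constrained optimal control problem.

## Introduction

Discrete optimal control problems with pointwise constraints lead to inclusions with monotone operators. Laitinen, Lapin and Lapin [1] solve them by a preconditioned one-step method. Their main result [1, Theorem 1.3] establishes convergence when a solution exists, the explicitly treated operator is co-coercive, and the step is suitably bounded. A companion result [1, Theorem 1.4] gives the rate in the uniformly monotone case.

The method is a form of forward-backward splitting [2], whose convergence under co-coercivity is classical [3, 4]; see [5] for variable preconditioners. We know three kinds of proof.

- The direct proof, used in [1], shows that the iterates are bounded and that the steps tend to zero. It then extracts a subsequence and passes to the limit in the inclusion, using the closedness of the graph of $Q$.
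- The textbook proof [6] shows that the two half-steps are averaged maps. It then applies a composition rule (see [7]) and the Krasnosel'skii–Mann theorem.
- One may instead check that the iteration map is paracontracting and use the theorem of Elsner, Koltracht and Neumann [8]. That theorem is usually proved by a cluster-point argument of the type found in Edelstein [9].

In this paper the passage to the limit is replaced by one minimization. The closure of the set of iterates is invariant under the iteration. Its point nearest to a solution therefore cannot be moved any nearer, and this forces it to be a solution and the limit. We need no boundedness step, no proof that the steps vanish, no subsequence, no closed-graph property and no calculus of averaged maps. The only result on monotone operators that we quote is Minty's theorem, which ensures that the iterates exist.

The inequality that precedes this minimization is not new. It is the computation of [1], carried out for two arbitrary points, and it is a form of the standard inequality for averaged maps. Our simplification lies in what follows it. Choosing an extremal point is also an old device, familiar from the usual proof of Edelstein's fixed point theorem for compact spaces [10]. We have not found the present use of it in the literature, although it is elementary enough to be folklore.

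Section 1 contains the complete proofs of both general theorems. Section 2, which those proofs do not need, derives the applications in [1, Theorems 2.1–2.5]. It uses a difference-quotient version of the classical Hessian argument for the gradient method [11].

## 1. Solution of the inclusion

### 1.1. The method and a comparison of two steps

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $\|x\|_B^2=(Bx,x)$. Let $P:\mathbb R^n\to\mathbb R^n$, let $Q:\mathbb R^n\to2^{\mathbb R^n}$ be maximal monotone, and let $B=B^T>0$ and $\tau>0$. The problem and the method are

$$P(u)+Q(u)\ni0, \tag{1.1}$$

$$\frac1\tau B(u^{k+1}-u^k)+P(u^k)+Q(u^{k+1})\ni0. \tag{1.2}$$

Minty's theorem [12] states that $(I+R)^{-1}$ is single-valued and everywhere defined when $R$ is maximal monotone. Taking $R=\tau B^{-1/2}\circ Q\circ B^{-1/2}$, we see that each $x$ determines exactly one point $Tx$ with

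$$\frac1\tau B(x-Tx)-P(x)\in Q(Tx).$$

Thus (1.2) reads $u^{k+1}=Tu^k$, and the solutions of (1.1) are the fixed points of $T$.

For arbitrary $x,y\in\mathbb R^n$ put

$$d=x-y,\qquad e=Tx-Ty,\qquad \delta=d-e.$$

The monotonicity of $Q$ gives $(B\delta,e)\geqslant\tau(P(x)-P(y),e)$. Expanding $\|d\|_B^2=\|e+\delta\|_B^2$, we obtain

$$\|d\|_B^2-\|e\|_B^2\geqslant\|\delta\|_B^2+2\tau\,(P(x)-P(y),\,d-\delta). \tag{1.3}$$

### 1.2. Convergence

**Theorem 1.1** ([1, Theorem 1.3]). *Let $Q$ be maximal monotone and $P=C^T\circ A\circ C$, where $C\in\mathbb R^{m\times n}$ and $A:\mathbb R^m\to\mathbb R^m$ satisfies, for some $p_0>0$,*

$$(A(v)-A(w),v-w)\geqslant p_0\|A(v)-A(w)\|^2\quad\forall v,w. \tag{1.4}$$

*Suppose that (1.1) has a solution and that*

$$D:=B-\frac{\tau}{2p_0}C^TC>0.$$

*Then, for every $u^0$, the iterates (1.2) converge to a solution of (1.1).*

*Proof.* Put $a=A(Cx)-A(Cy)$. By (1.4) and completion of the square,

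$$(P(x)-P(y),d-\delta)\geqslant p_0\|a\|^2-(a,C\delta)\geqslant-\frac{\|C\delta\|^2}{4p_0}.$$

Hence (1.3) gives

$$\|x-y\|_B^2-\|Tx-Ty\|_B^2\geqslant(D\delta,\delta). \tag{1.5}$$

In particular, $T$ does not increase distances in the norm $\|\cdot\|_B$. So $T$ is continuous and maps the closure $Z$ of $\{u^0,u^1,\dots\}$ into itself.

Let $u$ be a solution, and let $u^*$ be a point of the closed set $Z$ nearest to $u$ in this norm. Take $x=u^*$ and $y=u$ in (1.5), so that $\delta=u^*-Tu^*$. The left-hand side is nonpositive because $Tu^*\in Z$. Therefore $Tu^*=u^*$.

It follows that $\|u^k-u^*\|_B$ is nonincreasing. Its infimum is zero because $u^*\in Z$. Hence $u^k\to u^*$. □

### 1.3. Rate of convergence

**Theorem 1.2** ([1, Theorem 1.4]). *Let $Q$ be maximal monotone, and suppose that, for some $\alpha,\beta>0$ and all $x,y,w$,*

$$s:=(P(x)-P(y),x-y)\geqslant\alpha\|x-y\|_B^2,\qquad (P(x)-P(y),w)\leqslant\sqrt{\beta s}\,\|w\|_B.$$

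*Then (1.1) has a unique solution $u$. For $0<\tau<2/\beta$ and every $u^0$, the iterates (1.2) converge to $u$, and*

$$\|u^{k+1}-u\|_B\leqslant\rho\,\|u^k-u\|_B,\qquad \rho=\big(1-\tau\alpha(2-\tau\beta)\big)^{1/2}.$$

*This bound is smallest for $\tau=1/\beta$, where $\rho=(1-\alpha/\beta)^{1/2}$.*

*Proof.* By (1.3),

$$\|d\|_B^2-\|e\|_B^2\geqslant\big(\|\delta\|_B-\tau\sqrt{\beta s}\big)^2+\tau(2-\tau\beta)s\geqslant\tau\alpha(2-\tau\beta)\|d\|_B^2.$$

Thus $T$ is a contraction with factor $\rho<1$, and Banach's fixed point theorem applies. □

## 2. Application to the state-constrained optimal control problem

### 2.1. The discrete problem and its scaling

Let $L$ be an invertible matrix, $S$ a rectangular matrix, and $M_y$, $M$ diagonal matrices with positive diagonals. Let $g$ be a vector and $r,u_d>0$. The problem is

$$\min_{Ly=Su}\Big\{\tfrac12(M_yy,y)-(g,y)+\theta_\varepsilon(y)+\tfrac r2(Mu,u)+\psi(u)\Big\}. \tag{2.1}$$

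Here $\psi$ is the indicator function of $\{u:|u_i|\leqslant u_d\ \forall i\}$, and $\theta_0$ is the indicator function of $\{y:y_i\geqslant0\ \forall i\}$. For $\varepsilon>0$ we set $\theta_\varepsilon(y)=\frac1{2\varepsilon}(M_yy^-,y^-)$, where $y_i^-=\max(-y_i,0)$.

Throughout this section $k_f$ denotes a constant such that

$$\|L^{-1}Su\|_{M_y}\leqslant k_f\|u\|_M\quad\forall u. \tag{2.2}$$

This setting covers both problems of [1]. Distributed control corresponds to $(S,M,r)=(S_f,M_f,r_1)$ and boundary control to $(S,M,r)=(S_q,M_q,r_2)$. In both cases $k_f$ is the mesh-independent stability constant in terms of which the theorems of [1] are stated.

Put

$$K=M_y^{1/2}L^{-1}SM^{-1/2},\qquad b=M_y^{-1/2}g,\qquad \sigma=\frac{\varepsilon}{1+\varepsilon}.$$

Then (2.2) says that $\|K\|\leqslant k_f$. Let $\Pi$ be the projection onto the box $M^{1/2}\operatorname{dom}\psi$. Let $\varphi$ act on each coordinate by $\varphi(t)=t$ for $t\geqslant0$ and $\varphi(t)=\sigma t$ for $t<0$. Solving coordinate by coordinate, we find for $c>0$ and $\varepsilon\geqslant0$

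$$\begin{aligned}(cM+\partial\psi)^{-1}(p)&=M^{-1/2}\,\Pi(c^{-1}M^{-1/2}p),\\ (M_y+\partial\theta_\varepsilon)^{-1}(p)&=M_y^{-1/2}\varphi(M_y^{-1/2}p).\end{aligned} \tag{2.3}$$

Suppose that a map $\omega$ acts coordinatewise and that its difference quotients lie in an interval. Then $\omega(v)-\omega(w)=E(v-w)$ for a diagonal matrix $E=E(v,w)$ with entries in that interval. We use this observation together with the following lemma.

**Lemma 2.1.** *Let $0<\alpha\leqslant\beta$. Suppose that, for all $v,w$, we have $F(v)-F(w)=H(v-w)$ with a symmetric matrix $H=H(v,w)$ whose spectrum lies in $[\alpha,\beta]$. Then $I-\tau F$ is a contraction for $0<\tau<2/\beta$. For $\tau=1/\beta$ its factor is at most $1-\alpha/\beta$.*

*Proof.* We have $\|I-\tau H\|\leqslant\max\{|1-\tau\alpha|,|1-\tau\beta|\}$. □

### 2.2. Iteration in the control variable

For $\varepsilon>0$, eliminating $y=L^{-1}Su$ from (2.1) gives the inclusion $P_c(u)+\partial\psi(u)\ni0$, where

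$$P_c(u)=rMu+S^TL^{-T}\big(M_yy+\nabla\theta_\varepsilon(y)-g\big).$$

The method is

$$\frac1\tau M(u^{k+1}-u^k)+P_c(u^k)+\partial\psi(u^{k+1})\ni0. \tag{2.4}$$

The constant term $S^TL^{-T}g$ is printed as $L^{-T}g$ in [1]. Its value plays no part in the proof.

**Theorem 2.1** ([1, Theorems 2.1 and 2.2]). *Let $\varepsilon>0$ and $\tau_0=\varepsilon/(k_f^2(1+\varepsilon)+r\varepsilon)$. For $0<\tau<2\tau_0$ and every $u^0$, the iterates (2.4) converge to the unique solution $u$ of $P_c(u)+\partial\psi(u)\ni0$. For $\tau=\tau_0$,*

$$\|u^{k+1}-u\|_M\leqslant(1-r\tau_0)\,\|u^k-u\|_M.$$

*Proof.* By (2.3), in the variable $v=M^{1/2}u$ the method reads

$$v^{k+1}=\Pi\big(v^k-\tau F(v^k)\big),\qquad F(v)=rv+K^T\big(Kv-\varepsilon^{-1}(Kv)^--b\big).$$

The differences of $F$ are given by the matrices $H=rI+K^TEK$, where $E$ is diagonal with entries in $[1,1+\varepsilon^{-1}]$. The spectrum of $H$ lies in $[r,1/\tau_0]$. Since $\Pi$ does not increase distances, Lemma 2.1 and Banach's theorem give all the assertions. □

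### 2.3. Iteration in the Lagrange multiplier

For $\varepsilon\geqslant0$, the optimality system of (2.1) is

$$M_yy+\partial\theta_\varepsilon(y)\ni L^T\lambda+g,\qquad rMu+\partial\psi(u)\ni-S^T\lambda,\qquad Ly=Su. \tag{2.5}$$

Eliminating $y$ and $u$ gives

$$P_m(\lambda):=L(M_y+\partial\theta_\varepsilon)^{-1}(L^T\lambda+g)-S(rM+\partial\psi)^{-1}(-S^T\lambda)=0. \tag{2.6}$$

The preconditioned Uzawa method is

$$\frac1\tau B(\lambda^{k+1}-\lambda^k)+P_m(\lambda^k)=0,\qquad B=LM_y^{-1}L^T. \tag{2.7}$$

**Theorem 2.2** (cf. [1, Theorems 2.3–2.5]). *Let $\varepsilon\geqslant0$ and $\tau_0=r/(k_f^2+r)$. For $0<\tau<2\tau_0$ and every $\lambda^0$, the iterates (2.7) converge to a solution $\lambda$ of (2.6). If $\varepsilon>0$, the solution is unique, and for $\tau=\tau_0$*

$$\|\lambda^{k+1}-\lambda\|_B\leqslant\Big(1-\frac{\varepsilon r}{(1+\varepsilon)(k_f^2+r)}\Big)\|\lambda^k-\lambda\|_B. \tag{2.8}$$

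*Proof.* Put $\eta=M_y^{-1/2}L^T\lambda$, so that $\|\eta\|=\|\lambda\|_B$. Multiplying (2.7) by $M_y^{1/2}L^{-1}$ and using (2.3), we obtain

$$\eta^{k+1}=\eta^k-\tau G(\eta^k),\qquad G(\eta)=\varphi(\eta+b)-K\,\Pi(-r^{-1}K^T\eta).$$

The zeros of $G$ correspond to the solutions of (2.6). The differences of $G$ are given by the matrices $H=E_1+r^{-1}KE_2K^T$, where $E_1$ and $E_2$ are diagonal with entries in $[\sigma,1]$ and $[0,1]$, respectively. So $H$ is symmetric, with spectrum in $[\sigma,1/\tau_0]$. If $\varepsilon>0$, then $\sigma>0$, and Lemma 2.1 with Banach's theorem gives all the assertions.

Now let $\varepsilon=0$. Problem (2.1) is then a quadratic program over a compact polyhedron containing $(0,0)$, so it has a minimizer. A minimizer of a differentiable convex function under finitely many affine constraints satisfies the Karush–Kuhn–Tucker conditions [13, §28]. These conditions are (2.5), so $G$ has a zero.

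Finally, $H\geqslant\tau_0H^2$, so $G$ satisfies (1.4) with $p_0=\tau_0$. Theorem 1.1 applies with $A=G$, $Q=0$, and identity matrices in place of $B$ and $C$. Its condition $D>0$ becomes $\tau<2\tau_0$. □

## Conclusions

The convergence theorem of [1] follows, with its hypotheses unchanged, from inequality (1.5) and the choice of a nearest point. This argument relies on finite dimension and on $B$ and $\tau$ being fixed. It does not replace the weak convergence proofs for Hilbert spaces or variable preconditioners.

For the control problem (2.1), the scaling also gives the following.

- The factor in (2.8) is the square of the one in [1, Theorems 2.4 and 2.5].
- Theorem 2.2 does not need the strict feasibility assumption [1, (2.10)].
- Theorem 2.1 proves the factor stated in [1, Theorems 2.1 and 2.2]. An application of the general rate theorem alone gives only its square root.

## References

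1. E. Laitinen, A. Lapin, and S. Lapin, *On the iterative solution methods for finite-dimensional inclusions with applications to optimal control problems*, Comput. Methods Appl. Math., **10** (2010), no. 3, pp. 283–301.
2. P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., **16** (1979), pp. 964–979.
3. D. Gabay, *Applications of the method of multipliers to variational inequalities*, in: M. Fortin and R. Glowinski (eds.), Augmented Lagrangian Methods, North-Holland, Amsterdam, 1983, pp. 299–331.
4. P. Tseng, *Applications of a splitting algorithm to decomposition in convex programming and variational inequalities*, SIAM J. Control Optim., **29** (1991), pp. 119–138.
5. P. L. Combettes and B. C. Vũ, *Variable metric forward-backward splitting with applications to monotone inclusions in duality*, Optimization, **63** (2014), pp. 1289–1318; arXiv:1206.6791.
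6. H. H. Bauschke and P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, New York, 2011.
7. P. L. Combettes and I. Yamada, *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl., **425** (2015), pp. 55–70; arXiv:1407.5100.
8. L. Elsner, I. Koltracht, and M. Neumann, *Convergence of sequential and asynchronous nonlinear paracontractions*, Numer. Math., **62** (1992), pp. 305–319.
9. M. Edelstein, *A remark on a theorem of M. A. Krasnoselski*, Amer. Math. Monthly, **73** (1966), pp. 509–510.
10. M. Edelstein, *On fixed and periodic points under contractive mappings*, J. London Math. Soc., **37** (1962), pp. 74–79.
11. B. T. Polyak, *Introduction to optimization*, Optimization Software, New York, 1987.
12. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), pp. 341–346.
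13. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, 1970.
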